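# RESONANCES OF THE BARZILAI-BORWEIN METHOD WITH MOMENTUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Barzilai-Borwein (BB) method converges on every strictly convex quadratic without tuning. We ask whether this property survives the addition of heavy ball momentum, as in the scale invariant method of Nikolovski and Stojkovska. For the full BB step and two variables we give a complete answer: the momentum parameters for which the method always converges form a nowhere dense set of positive Lebesgue measure. This set is described by a small divisor condition on a Lucas sequence, and it contains $1/N$ exactly for the integers $N\geqslant4$. For an open dense set of momentum parameters, the iterates can grow exponentially in every dimension $n\geqslant2$. Small constant learning rates do not remove the failure. A step built from two secant pairs restores convergence in every dimension, under conditions that do not involve the Hessian.

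*2010 Mathematics Subject Classification.* 90C20, 65K05, 11B39.

*Key words and phrases.* Barzilai-Borwein method, momentum method, scale invariance, small divisors, Lucas sequences.

## 1. INTRODUCTION

Our subject is the quadratic problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12x^THx-b^Tx,\tag{1.1}$$

where $H$ is symmetric, with eigenvalues $0<\lambda_1\leqslant\dots\leqslant\lambda_n$ and condition number $\kappa=\lambda_n/\lambda_1$.

Two classical ways to speed up gradient descent on (1.1) are the *momentum* term of Polyak [14] and the *two-point step size* of Barzilai and Borwein [1]. Nikolovski and Stojkovska [12] combined them in a scale invariant method called SGMBB. With exact gradients it reads

$$d_k=\gamma d_{k-1}+\mu_k\alpha_k\nabla f(x_k),\qquad x_{k+1}=x_k-d_k.\tag{1.2}$$

Here $d_0=0$, $\gamma\in(0,1)$ is the momentum parameter, $\{\mu_k\}$ is a non-increasing sequence of learning rates, and $\alpha_k$ is the BB step.

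The convergence theorem in [12] allows noisy gradients and non-quadratic objectives. It takes $\mu_k=c/\sqrt k$ with $c$ at most a constant multiple of $1/\kappa$, and it uses the BB steps only through upper and lower bounds. Without momentum, however, no such restriction is needed on (1.1). Raydan [15] proved that for $\gamma=0$ and $\mu_k=1$ the iteration converges for every $H$ and every starting point.

In this paper we ask: *for which momentum parameters does Raydan's theorem remain true?* One might expect the answer to be an interval. To state the actual answer, put

$$U_0=0,\qquad U_1=1,\qquad U_{m+1}=U_m-U_{m-1}/\gamma.\tag{1.3}$$

We prove that (1.2) with $\mu_k=1$ converges on all two-dimensional problems (1.1), from all starting points, if and only if there is no $m$ with

$$U_{m-1}U_m<0\quad\text{and}\quad|U_m|\leqslant1.\tag{1.4}$$

The values of $\gamma$ that pass this test form a nowhere dense set of positive measure. For instance, $1/4$ and $1/5$ pass, while $13/66$, $1/3$ and all $\gamma\geqslant1/2$ fail. We have not found this question in the literature.

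Section 2 recalls the closest earlier results. Section 3 identifies the mechanism behind (1.4), which we call resonance. The convergence and divergence theorems are proved in Section 4. Examples are given in Section 5, and the remaining questions in Section 6.

## 2. THE BARZILAI-BORWEIN METHOD

With $s_k=x_k-x_{k-1}$ and $y_k=\nabla f(x_k)-\nabla f(x_{k-1})=Hs_k$, the BB step is

$$\alpha_k=\frac{s_k^Ts_k}{s_k^Ty_k}\in\Big[\frac1{\lambda_n},\frac1{\lambda_1}\Big].\tag{2.1}$$

Without momentum, its behavior on quadratics is well understood. Superlinear convergence in two variables goes back to [1], global convergence to [15], and $R$-linear convergence to Dai and Liao [6]. Recently, Yang and Yuan [16] showed that the worst asymptotic rate is exactly $(\kappa-1)/(\kappa+1)$. Li, Jiang and Hong [11] showed that superlinear convergence fails on open sets of problems when $n\geqslant4$.

The BB method can cycle on strongly convex functions [4], and so can the heavy ball method with a constant step that is stable on quadratics [9, 10, 13]. Those examples require non-quadratic objectives. An adaptive heavy ball method that converges on all quadratics is given in [8]. It uses the optimal value of $f$ and also adapts the momentum.

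We borrow two ideas from this literature. The first is Raydan's induction over the eigenvalues. The second is the use of compactness and homogeneity to obtain a linear rate, as in [17]. We also use the step of Dai and Fletcher [5], which fits two secant pairs at once:

$$\alpha_k=\frac{s_k^Ts_k+s_{k-1}^Ts_{k-1}}{s_k^Ty_k+s_{k-1}^Ty_{k-1}}.\tag{2.2}$$

## 3. THE MOMENTUM METHOD

From now on, SGMBB means the iteration (1.2) with a constant learning rate $\mu_k=\mu>0$. As in [12], $\alpha_1=1/\|\nabla f(x_1)\|$. For $k\geqslant2$ the step is (2.1), except that $\alpha_k=\alpha_{k-1}$ if $s_k=0$. This exception will never occur in our divergent runs.

After a translation and a rotation, $b=0$ and $H=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. We assume $x_1\neq0$ and set $s_1=y_1=0$. Then $s_2\neq0$, so $\alpha_k\in[1/\lambda_n,1/\lambda_1]$ for all $k\geqslant2$.

The state $w_k^{(i)}=(x_k^{(i)},s_k^{(i)})^T$ of the $i$-th coordinate satisfies

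$$w_{k+1}^{(i)}=T(h_k^{(i)})\,w_k^{(i)},\qquad h_k^{(i)}=\mu\alpha_k\lambda_i,\qquad T(h)=\begin{pmatrix}1-h&\gamma\\-h&\gamma\end{pmatrix}.\tag{3.1}$$

Note that $\det T(h)=\gamma$. For a state $w=(p,v)^T$, we call $p$ its *position* and $v=\operatorname{vel}(w)$ its *velocity*. The state is *at rest* if $v=0$. We write $e=(1,0)^T$.

**3.1. Resonances.** The following picture motivates the definitions. While one coordinate dominates $s_k$, its effective step $h_k^{(i)}$ is close to $\mu$. With momentum, that coordinate can come to rest far from the minimizer. It is then invisible to (2.1), and a tiny coordinate with a smaller eigenvalue can produce a long step. If this long step leads to another rest, farther away, the process can repeat.

To describe the returns to rest, define

$$(P_j,V_j)^T=T(\mu)^{j-1}(1,1)^T\quad(j\geqslant1),\qquad P_0=0.$$

Then $V_j=P_j-P_{j-1}$.

**Lemma 1.** *Let $q\geqslant2$. The state $T(\mu)^{q-1}T(h)e$ has velocity $-\mu P_{q-1}-hV_q$. It is at rest if and only if $V_q\neq0$ and $h=\mu\kappa_q$, and then it equals $\rho_qe$, where*

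$$\kappa_q=-\frac{P_{q-1}}{V_q}=1-\frac{P_q}{V_q},\qquad\rho_q=\frac{\gamma^{q-1}}{V_q}.\tag{3.2}$$

*Proof.* We have $T(h)e=e-h(1,1)^T$. Hence $T(\mu)^je=e-\mu\sum_{l=1}^j(P_l,V_l)^T$, which has velocity $-\mu P_j$. This gives the velocity formula.

If both this velocity and $V_q$ vanished, then $P_q=P_{q-1}=0$. This is impossible, because $T(\mu)$ is invertible.

Finally, the matrix with columns $T(h)e$ and $(1,1)^T$ has determinant $1$. Multiplying it by $T(\mu)^{q-1}$ shows that the position $p$ at rest satisfies $pV_q=\gamma^{q-1}$. □

We call $q\geqslant2$ a *resonance* of $(\gamma,\mu)$ if

$$P_qV_q<0\quad\text{and}\quad|V_q|\leqslant\gamma^{q-1},\tag{3.3}$$

that is, if $\kappa_q>1$ and $|\rho_q|\geqslant1$. The *critical condition number* is

$$\kappa^*=\inf\{\kappa_q: q\text{ is a resonance}\},\qquad\inf\emptyset=\infty.$$

A resonance $q$ is *primitive* if none of the states $T(\mu)^{j-1}T(\mu\kappa_q)e$, $1\leqslant j<q$, is at rest.

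Every resonance can be replaced by a primitive one with the same $\kappa_q$ and no smaller $|\rho_q|$. Indeed, suppose a rest occurs at $j<q$. Then $j\geqslant2$, $\kappa_j=\kappa_q$ and $T(\mu)^{q-j}e=(\rho_q/\rho_j)e$. Since $e$ and $T(\mu)e$ form a basis, $T(\mu)^{q-j}$ is a scalar matrix. Taking determinants gives $|\rho_q/\rho_j|=\gamma^{(q-j)/2}<1$, so $j$ is also a resonance.

## 4. CONVERGENCE ANALYSIS

**4.1. Assumptions.** We say that *assumption (A)* holds if at least one of the following is true:

(A1) $\gamma<1/2$ and $\mu<2(1-\gamma)$.

(A2) $\mu\leqslant(1-\gamma)^2/3$.

Neither condition involves $H$. For $\mu=1$, condition (A1) is simply $\gamma<1/2$. We write $\beta=\gamma/(1-\gamma)$.

The first consequence of (A) is that effective steps not exceeding $\mu$ are harmless, in any order.

**Lemma 2.** *Let (A) hold and let $0<\underline h\leqslant\mu$. There are $C\geqslant1$ and $r\in(0,1)$ such that $\|T(h_j)\cdots T(h_1)\|\leqslant Cr^j$ for all $j$ and all $h_1,\dots,h_j\in[\underline h,\mu]$.*

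*Proof.* Under (A1), use the norm $\Phi(w)=|p|+\beta|v|$. Since $\gamma+\beta\gamma=\beta$, the triangle inequality gives

$$\Phi(T(h)w)\leqslant\Phi(w)-\min\Big\{(1-\beta)h,\ 2-\frac h{1-\gamma}\Big\}\,|p|.\tag{4.1}$$

The minimum is positive for $0<h\leqslant\mu$. If $p=0$ and $w\neq0$, the next position is $\gamma v\neq0$. Thus any two steps strictly decrease $\Phi$. By compactness, they decrease it by a fixed factor.

Under (A2), use the variable $z=p+\beta v$, as in [7], and put $t=h/(1-\gamma)\leqslant(1-\gamma)/3$. One step gives

$$z^+=(1-t)z+t\beta v,\qquad v^+=\gamma(1+t)v-hz.$$

Therefore

$$|z^+|+\frac{|v^+|}{2(1-\gamma)}\leqslant\Big(1-\frac t2\Big)|z|+\gamma(1+3t)\frac{|v|}{2(1-\gamma)}.$$

Since $t\geqslant\underline h$ and $\gamma(1+3t)\leqslant\gamma(2-\gamma)<1$, this is a uniform contraction. □

**4.2. Convergence in arbitrary dimension.** Let $I_i=[\mu\lambda_i/\lambda_n,\ \mu\lambda_i/\lambda_1]$. This interval contains $h_k^{(i)}$ for all $k\geqslant2$. Consider finite sequences of states $w_j=(p_j,v_j)^T$ with

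$$w_{j+1}=T(h_j)w_j,\qquad h_j\in I_i,\qquad0\leqslant j<L.\tag{4.2}$$

Such a sequence is *admissible* if $h_j\leqslant\mu$ whenever $v_j\neq0$. A *leg* is an admissible sequence that starts at $w_0=e$ and ends at its first return to rest. Its *gain* is $|p_L|$.

The next lemma reduces convergence to a bound on gains.

**Lemma 3.** *Let (A) hold. Suppose there is $\rho<1$ such that, for every $i$, every leg with $h_0>\mu$ has gain at most $\rho$. Then SGMBB converges $R$-linearly from every starting point.*

*Proof.* Fix $i$, and take $r$ from Lemma 2 with $\underline h=\mu/\kappa$.

*Step 1: admissible sequences contract.* If an admissible sequence of length $\ell$ has no rest strictly between its ends, only its first step can exceed $\mu$. By Lemma 2,

$$\|w_\ell\|\leqslant C_1r^\ell\|w_0\|\tag{4.3}$$

for a constant $C_1\geqslant1$.

A leg with $h_0\leqslant\mu$ can be repeated indefinitely, so Lemma 2 bounds its gain by $r$. Hence every leg of length $\ell$ has gain at most $\min\{\max(\rho,r),\,C_1r^\ell\}$. This is at most $r_1^\ell$ for some fixed $r_1\in[r,1)$.

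Cutting an arbitrary admissible sequence at its rests now gives $\|w_L\|\leqslant C_1^2r_1^L\|w_0\|$. Fix $L$ with $C_1^2r_1^L\leqslant1/4$.

*Step 2: nearly admissible sequences contract.* There is $\varepsilon>0$ such that every sequence (4.2) with

$$(h_j-\mu)v_j^2\leqslant\varepsilon\|w_0\|^2\qquad(0\leqslant j<L)\tag{4.4}$$

satisfies $\|w_L\|\leqslant\|w_0\|/2$. Otherwise, take counterexamples with $\|w_0\|=1$ and $\varepsilon\to0$. A subsequence converges to an admissible sequence with $\|w_L\|\geqslant1/2$, contrary to Step 1.

*Step 3: induction on $i$.* Put $E_k=\sum_{l<i}(s_k^{(l)})^2$. If $s_k\neq0$, then

$$h_k^{(i)}-\mu=\mu\,\frac{\sum_l(\lambda_i-\lambda_l)(s_k^{(l)})^2}{s_k^THs_k}\leqslant\frac{\mu\lambda_iE_k}{s_k^THs_k}.$$

Since $\lambda_i(s_k^{(i)})^2\leqslant s_k^THs_k$, it follows that

$$(h_k^{(i)}-\mu)(s_k^{(i)})^2\leqslant\mu E_k.\tag{4.5}$$

This also holds when $s_k=0$.

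For $k\geqslant2$, let $D_k=\max_{0\leqslant j<L}E_{k+j}$. If $\mu D_k\leqslant\varepsilon\|w_k^{(i)}\|^2$, Step 2 applies. Otherwise $\|w_k^{(i)}\|<\sqrt{\mu D_k/\varepsilon}$, and $L$ steps increase this norm by at most a fixed factor. In both cases

$$\|w_{k+L}^{(i)}\|\leqslant\tfrac12\|w_k^{(i)}\|+C_2\sqrt{D_k}$$

for a constant $C_2$. For $i=1$ we have $D_k=0$. For $i>1$, $D_k$ tends to zero $R$-linearly by the induction hypothesis. Hence $w_k^{(i)}$ does so too. □

**Theorem 1.** *In every dimension, and from every starting point, the following hold.*

*(a) If $\mu=1$ and $\gamma<1/(\kappa+1)$, then SGMBB converges $R$-linearly.*

*(b) If (A) holds and the step (2.1) is replaced by (2.2), then the method converges $R$-linearly for every $H$.*

*Proof.* (a) Here (A1) holds and $\beta\kappa<1$. Consider a leg with $1<h_0\leqslant\kappa$. We have $|v_1|=h_0$ and $\Phi(w_1)=h_0-1+\beta h_0\leqslant h_0$. All later steps satisfy $h_j\leqslant1$, so (4.1) gives

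$$|v_{j+1}|\leqslant\gamma|v_j|+|p_j|\leqslant\Phi(w_j)\leqslant h_0\qquad(1\leqslant j<L).$$

At the end of the leg $v_L=0$, so $p_L=p_{L-1}=\gamma v_{L-1}/h_{L-1}$. The gain is therefore at most $\gamma h_0/h_{L-1}\leqslant\gamma\kappa<1$, and Lemma 3 applies.

(b) If two consecutive velocities in (3.1) vanish, the state is zero. Since $T(h)$ is invertible, this cannot happen for a coordinate whose initial state is nonzero. Thus (2.2) is always defined, and it lies in $[1/\lambda_n,1/\lambda_1]$. The computation leading to (4.5) now gives

$$(h_k^{(i)}-\mu)\big((s_k^{(i)})^2+(s_{k-1}^{(i)})^2\big)\leqslant\mu(E_k+E_{k-1}).$$

Choose $L$ with $C_1r^L\leqslant1/4$, and repeat Step 2 with (4.4) replaced by

$$(h_j-\mu)(v_j^2+v_{j-1}^2)\leqslant\varepsilon\|w_0\|^2\qquad(1\leqslant j<L).$$

The limiting sequence has $\|w_0\|=1$, so no two consecutive velocities vanish. Hence $h_j\leqslant\mu$ for all $j\geqslant1$, and (4.3) gives the required contradiction. Step 3 then applies with $2D_k$ in place of $D_k$. □

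**4.3. The critical condition number in two variables.** By scale invariance we may take $H=\operatorname{diag}(1,\kappa)$. The next lemma turns a resonance into an actual run of SGMBB. The first coordinate becomes negligible relative to the second, yet it produces the required long step at every turning point.

**Lemma 4.** *Let $q$ be a primitive resonance, let $\kappa>\kappa_q$, and put*

$$A=T(\mu/\kappa)^{q-1}\,T(\mu\kappa_q/\kappa).$$

*Suppose that $A$ has spectral radius less than $1$, and that $\operatorname{vel}(A^je)\neq0$ for all $j\geqslant1$. Then there are uncountably many starting points for which $s_k\neq0$ for all $k\geqslant2$ and $x^{(2)}_{1+jq}/\rho_q^{\,j}$ tends to a nonzero limit as $j\to\infty$.*

*Proof.* Put $h_*=\mu\kappa_q\in(\mu,\mu\kappa)$.

*Step 1: producing the long step.* If $s_k^{(1)}\neq0$ and $t=s_k^{(2)}/s_k^{(1)}$, then

$$h_k^{(2)}=\chi(t):=\mu\kappa\,\frac{1+t^2}{1+\kappa t^2}.$$

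On $(0,\infty)$ the function $\chi$ has negative derivative and decreases from $\mu\kappa$ to $\mu$. Hence there is an analytic function $\tau$, defined near $0$, with $\chi(\tau(\delta))=h_*+\delta$.

*Step 2: one block of $q$ iterations.* Let $\zeta=(a,\sigma,\delta)\in\mathbb R^2\times\mathbb R\times\mathbb R$ be small. Start from $w^{(1)}=a$ and $w^{(2)}=(1,\sigma)^T$. Take one step with the prescribed values $h^{(2)}=h_*+\delta$ and $h^{(1)}=h^{(2)}/\kappa$, and then $q-1$ steps with the rule (2.1). Write the result as

$$w^{(1)}=X(\zeta)F(\zeta),\qquad w^{(2)}=X(\zeta)\,(1,G(\zeta))^T.$$

Because $q$ is primitive, at $\zeta=0$ the quotient (2.1) is evaluated only at points with $s^{(2)}\neq0$. By Lemma 1, $X(0)=\rho_q\neq0$. Thus $X$, $F$ and $G$ are analytic near $0$.

In the $q-1$ BB steps we have $h^{(2)}=\mu+O(\|a\|^2)$. Consequently

$$F(\zeta)=\rho_q^{-1}Aa+O(\|\zeta\|^2),\qquad G(\zeta)=c_1\sigma+c_2\delta+O(\|\zeta\|^2),$$

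where $c_1$ is a constant and $c_2=-V_q/\rho_q\neq0$ by Lemma 1.

*Step 3: joining infinitely many blocks.* For small $\varepsilon$, we look for a summable sequence $\zeta_j=(a_j,\sigma_j,\delta_j)$, $j\geqslant0$, such that

$$\begin{aligned}
a_0&=\varepsilon e,&a_{j+1}-F(\zeta_j)&=0,\\
\sigma_0&=0,&\qquad\sigma_{j+1}-\tau(\delta_{j+1})\operatorname{vel}(a_{j+1})&=0,\\
&&\sigma_{j+1}-G(\zeta_j)&=0
\end{aligned}\tag{4.6}$$

for all $j\geqslant0$. The left-hand sides define a map from a neighborhood of $0$ in $\ell^1(\mathbb R^4)$ into $\ell^1(\mathbb R^4)$. This map sends $0$ to $0$. It is analytic, because $\ell^1$ is a Banach algebra under termwise multiplication.

Its derivative at $0$ has the three components

$$\big(a_0,\ \{a_{j+1}-\rho_q^{-1}Aa_j\}\big),\qquad\big(\sigma_0,\ \{\sigma_{j+1}-\tau(0)\operatorname{vel}(a_{j+1})\}\big),\qquad\{\sigma_{j+1}-c_1\sigma_j-c_2\delta_j\}.$$

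This operator is triangular and has a bounded inverse. The first component determines $\{a_j\}\in\ell^1$, since $\rho_q^{-1}A$ has spectral radius less than $1$. The second then determines $\{\sigma_j\}$. The third determines $\{\delta_j\}$, since $c_2\neq0$.

An analytic map between Banach spaces with an invertible derivative has an analytic local inverse [3, Chapter 4]. Therefore (4.6) has a solution that vanishes at $\varepsilon=0$ and is analytic in $\varepsilon$ on some interval $(-\varepsilon_0,\varepsilon_0)$.

*Step 4: the solution is a run of SGMBB.* Differentiating (4.6) at $\varepsilon=0$ gives $a_j'(0)=\rho_q^{-j}A^je$. By hypothesis, none of the analytic functions $\operatorname{vel}(a_j(\varepsilon))$, $j\geqslant1$, vanishes identically. Outside a countable set of $\varepsilon$, they are therefore all nonzero.

Fix such an $\varepsilon$. By Step 1 and the second line of (4.6), the prescribed step of every block $j\geqslant1$ equals the BB step. Take $x_1=c(\varepsilon,1)^T$, with $c>0$ chosen so that $\mu\kappa/\|Hx_1\|=h_*+\delta_0$. Then the prescribed step of block $0$ is the initial step of SGMBB.

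The quotient (2.1) is unchanged when the state is rescaled. Hence the run from $x_1$ follows these blocks, all its $s_k$ with $k\geqslant2$ are nonzero, and

$$x^{(2)}_{1+jq}=c\prod_{l<j}X(\zeta_l)=c\rho_q^{\,j}\prod_{l<j}\big(1+O(\|\zeta_l\|)\big).$$

The factors are nonzero and $\sum_l\|\zeta_l\|<\infty$, so the last product has a nonzero limit. □

**Theorem 2.** *Let $n=2$ and let (A) hold.*

*(a) If $\kappa<\kappa^*$, then SGMBB converges $R$-linearly from every starting point.*

*(b) If $q$ is a resonance, then for all but countably many $\kappa>\kappa_q$ there are starting points with*

$$\limsup_{k\to\infty}\,\|x_k\|\,|\rho_q|^{-k/q}>0.$$

*In particular, convergence fails from some starting point for all but countably many $\kappa>\kappa^*$.*

*Without (A), the conclusion of (b) holds for all but countably many sufficiently large $\kappa$.*

*Proof.* (a) Since $I_1=[\mu/\kappa,\mu]$, the first coordinate has no legs with $h_0>\mu$. Since $I_2=[\mu,\mu\kappa]$, a leg of the second coordinate has $h_j=\mu$ for $j\geqslant1$.

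By Lemma 1, such a leg of length $q$ with $h_0>\mu$ has $1<\kappa_q\leqslant\kappa$ and gain $|\rho_q|$. As $\kappa<\kappa^*$, this $q$ is not a resonance, so $|\rho_q|<1$. There is at most one leg of each length, and the gains tend to zero with the length by (4.3). Their supremum is thus less than $1$, and Lemma 3 applies.

(b) Passing to a primitive resonance does not decrease $|\rho_q|^{1/q}$, so we may assume that $q$ is primitive. We check the hypotheses of Lemma 4.

The arguments of $T$ in the matrix $A$ lie in $(0,\mu)$, so under (A) its spectral radius is less than $1$ by Lemma 2. Without (A), the same holds once $\mu\kappa_q/\kappa\leqslant(1-\gamma)^2/3$, by Lemma 2 with $\mu\kappa_q/\kappa$ in place of $\mu$.

For each $j\geqslant1$, $\operatorname{vel}(A^je)$ is a polynomial in $1/\kappa$. Its linear coefficient is negative, because $T(h)e=e-h(1,1)^T$ and $\operatorname{vel}(T(0)^l(1,1)^T)=\gamma^l>0$. Each of these polynomials therefore excludes only finitely many $\kappa$. □

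The divergent runs also exist in any dimension $n\geqslant2$: it suffices to start in the plane spanned by two eigenvectors with a suitable eigenvalue ratio.

The next corollary shows that a small constant learning rate is no remedy.

**Corollary 1.** *Let $\gamma\in(0,1)$ and $c_0>2(1-\gamma)$. There are arbitrarily small $\mu$ for which SGMBB has an exponentially growing run on a two-dimensional problem with $\mu\kappa<c_0$. For $\gamma<1/2$ the constant is sharp: if $\mu\kappa<2(1-\gamma)$, the method converges in every dimension.*

*Proof.* Fix $c\in(1,2)$, put $\mu=c(1-\gamma)^2\gamma^{q-1}$, and let $q\to\infty$. The powers of $T(0)$ are bounded and $\mu q\to0$. Hence $P_j=(1-\gamma^j)/(1-\gamma)+o(1)$ uniformly for $j\leqslant q$. From $V_{j+1}=\gamma V_j-\mu P_j$ we get

$$\frac{V_q}{\gamma^{q-1}}=1-c(1-\gamma)^2\sum_{j=1}^{q-1}\gamma^{q-1-j}P_j\longrightarrow1-c\in(-1,0).$$

Thus, for large $q$, (A2) holds and $q$ is a resonance with $|\rho_q|>1$. Moreover $\mu\kappa_q\to c(1-\gamma)/(c-1)$, which is less than $c_0$ when $c$ is close to $2$. Theorem 2(b) gives the first claim.

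The second claim follows from Lemma 2 with $\mu\kappa$ in place of $\mu$, since $h_k^{(i)}\in[\mu/\kappa,\mu\kappa]$ for $k\geqslant2$. □

**4.4. The full BB step.** Let $\Gamma$ be the set of $\gamma\in(0,1)$ for which SGMBB with $\mu=1$ converges on every two-dimensional problem (1.1) from every starting point.

We need one result from number theory. For an integer $N\geqslant4$ and $\gamma=1/N$, the sequence (1.3) is the integer Lucas sequence with roots $(1\pm\sqrt{1-4N})/2$. The theorem of Bilu, Hanrot and Voutier, with its list of exceptions [2, Theorem 1.4 and Table 1], shows that $U_m$ has a primitive prime divisor for all $m\geqslant5$, $m\neq6$, except when

$$(N,m)\in\{(4,5),\ (4,12),\ (5,7),\ (5,12)\}.\tag{4.7}$$

We use only the consequence that $U_m\neq\pm1$ whenever it has such a divisor.

We can now prove the main result.

**Theorem 3.** *The set $\Gamma$ has the following properties.*

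*(a) $\gamma\in\Gamma$ if and only if no $m$ satisfies (1.4). In that case the convergence is $R$-linear.*

*(b) $\Gamma$ is a nowhere dense subset of $(0,1/2)$. For all $\gamma$ in an open dense subset of $(0,1)$, there are exponentially growing runs in every dimension $n\geqslant2$.*

*(c) The Lebesgue measure of $\Gamma$ exceeds $1/5$.*

*(d) For an integer $N\geqslant2$, we have $1/N\in\Gamma$ if and only if $N\geqslant4$.*

*Proof.* (a) For $\mu=1$, induction gives $(P_q,V_q)=\gamma^{q-1}(U_q,U_{q+1})$. Hence

$$\kappa_q=1-\frac{U_q}{U_{q+1}},\qquad\rho_q=\frac1{U_{q+1}},\tag{4.8}$$

and (3.3) is (1.4) with $m=q+1$. The values $m=1,2$ never satisfy (1.4). If a resonance exists, then $\gamma\notin\Gamma$ by the last statement of Theorem 2.

Since $U_2=1$ and $U_3=1-1/\gamma$, every $\gamma\geqslant1/2$ satisfies (1.4) with $m=3$. So if there is no resonance, then (A1) holds and $\kappa^*=\infty$. Theorem 2(a) gives $R$-linear convergence.

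(b) We have just seen that $\Gamma\subset(0,1/2)$. Write $\gamma=4\cos^2\theta$ with $\theta\in(\pi/3,\pi/2)$. Solving (1.3) gives

$$U_m=\gamma^{-(m-1)/2}\,\frac{\sin m\theta}{\sin\theta}.$$

Thus (1.4) holds if and only if, for some integer $l$,

$$0<m\theta-l\pi<\theta\quad\text{and}\quad\sin(m\theta-l\pi)\leqslant\gamma^{(m-1)/2}\sin\theta.\tag{4.9}$$

For every fraction $l/m\in(1/3,1/2)$, these inequalities hold strictly on an open interval of $\theta$ with left endpoint $l\pi/m$. The union of these intervals is dense. On each of them $|\rho_{m-1}|>1$, and Theorem 2 gives exponentially growing runs.

(c) Let $\gamma<1/2$, so that $\theta>3\pi/8$. Then

$$U_3<-1,\qquad U_4=1-\frac2\gamma<-3,\qquad U_5=1-\frac3\gamma+\frac1{\gamma^2},\qquad U_6=\Big(\frac1\gamma-1\Big)\Big(\frac3\gamma-1\Big)>5.$$

Among the indices $m\leqslant6$, only $m=5$ can therefore satisfy (1.4). It does so exactly for $1/3\leqslant\gamma<(3-\sqrt5)/2$, an interval of length less than $0.049$.

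Now let $m\geqslant7$. Since $\arcsin t\leqslant\pi t/3$ on $[0,1/2]$, condition (4.9) implies

$$0<\theta-\frac{l\pi}m\leqslant\frac\pi{3m}\,2^{-(m-1)/2}\leqslant\frac\pi{168}.$$

In particular $1/3<l/m<1/2$, which leaves at most $(m+1)/6\leqslant4m/21$ values of $l$. The angles excluded by all $m\geqslant7$ thus have total measure at most

$$\frac{4\pi}{63}\sum_{m\geqslant7}2^{-(m-1)/2}<0.086.$$

Finally, $|d\gamma/d\theta|=2\sqrt{\gamma(4-\gamma)}\leqslant\sqrt7$ for $\gamma\leqslant1/2$. So the measure of $\Gamma$ exceeds $0.5-0.049-0.086\sqrt7>1/5$.

(d) The values $1/2$ and $1/3$ were excluded above. Let $N\geqslant4$. Since the $U_m$ are integers, (1.4) requires $U_m=\pm1$ with $m\geqslant3$.

This is impossible for $m=3,4,6,12$, because $U_4=1-2N$, and $U_3=1-N$ divides $U_6$ and $U_{12}$. By (4.7), two cases remain. For $N=4$ we have $U_5=5$. For $N=5$ we have $U_7=1$, but $U_6=56$ has the same sign. Hence no $m$ satisfies (1.4). □

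## 5. NUMERICAL EXAMPLES

Table 1 lists some resonances for $\mu=1$. The entries are evaluated directly from (4.8).

| $\gamma$ | Resonance $q$ | $\kappa_q$ | $\rho_q$ |
|---|---|---|---|
| $9/10$ | 2 | $10$ | $-9$ |
| $1/2$ | 2 | $2$ | $-1$ |
| $3/8$ | 4 | $40$ | $9$ |
| $1/3$ | 4 | $6$ | $1$ |
| $1/4$ | none | – | – |
| $1/5$ | none | – | – |
| $13/66$ | 6 | $\approx99.0$ | $\approx-1.69$ |

TABLE 1. Resonances of the full BB step.

For $\gamma=3/8$, one step with $h=40$ followed by three steps with $h=1$ gives

$$(1,0)\to(-39,-40)\to(-15,24)\to(9,24)\to(9,0).$$

For all but countably many $\kappa>40$, Lemma 4 provides runs that follow this pattern asymptotically and grow ninefold every four iterations.

The first two rows lie outside assumption (A), but they do not need a large condition number either. For $h,h'\in(0,1)$, the matrix $T(h')T(h)$ has determinant $\gamma^2$ and trace

$$(1+\gamma-h)(1+\gamma-h')-2\gamma\in(\gamma^2-2\gamma,\ 1+\gamma^2).$$

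Its spectral radius is therefore less than $1$. So for every $\gamma\geqslant1/2$, the proof of Theorem 2(b) applies to all but countably many $\kappa>1/(1-\gamma)$. For the common choice $\gamma=0.9$, divergence occurs at condition numbers just above $10$.

Along all these runs, $\alpha_k\in[1/\kappa,1]$ for $k\geqslant2$. The step bounds $10^{-6}$ and $10^6$ used in the experiments of [12] are thus never active when $\kappa<10^6$.

## 6. CONCLUSIONS

Arbitrarily small momentum can destroy the unconditional convergence of the BB method on quadratics. The cause is that a single secant pair carries no information about a coordinate at its turning point. For the full BB step in two variables, resonance is the only obstruction, and the surviving momentum parameters form a nowhere dense set of positive measure. The two-pair step (2.2) removes the obstruction in every dimension under assumption (A). It remains scale invariant and needs no additional gradient evaluations.

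These results concern exact gradients and constant learning rates, so they do not conflict with the theorem of [12]. Two questions remain open. We have not determined whether the starting points of non-convergent runs always have measure zero. We also do not know whether any $\gamma\in\Gamma$ gives convergence with the original step (2.1) on all quadratics of dimension $n\geqslant3$.
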